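\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Single-Copy Saturability of the Multiparameter Quantum Cram\'er-Rao Bound Is Decidable in Polynomial Time for States of Bounded Nullity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiparameter quantum Cram\'er-Rao bound (QCRB) is known to be attained on a single copy exactly when the symmetric logarithmic derivatives have commuting extensions on some larger Hilbert space, and deciding whether they do is NP-hard. This paper shows that the size of the extension and the cost of the decision are both controlled by the dimension $r_0$ of the null space of the state. For a finite-dimensional family of constant rank, at a given parameter value, necessary and sufficient conditions for saturability are obtained that use at most $3r_0^3$ additional dimensions, whatever the rank and the number of parameters. When the conditions hold, they give an optimal measurement that is projective on the enlarged space. Two-parameter examples require $r_0(r_0-1)/2$ additional dimensions. For rational data, saturability can be decided exactly in time $2^{\mathrm{poly}(r_0)}$ times a polynomial in the input length. The results hold whether or not outcomes of zero probability are credited with Fisher information.
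\end{abstract}

\section{Introduction}

When unknown parameters are encoded in a quantum state, the precision with which they can be estimated depends on the measurement. The quantum Cram\'er-Rao bound (QCRB) limits this precision over all measurements, and it is easily computed from the symmetric logarithmic derivatives (SLDs) of the state. With one parameter the bound is always reached. With several parameters the best measurements for the individual parameters can be incompatible, and one needs to know whether a measurement on a single copy reaches the bound. This question is one of the five open problems listed in \cite{HRZ22}.

For pure states \cite{Matsumoto02} and for states of full rank the answer is a commutation condition on the SLDs. For intermediate ranks, partial commutativity is necessary \cite{Yang19} but not sufficient \cite{CSLA24,YIP26}. Nurdin \cite{Nurdin24} gave sufficient conditions on the blocks of the SLDs, with an explicit projective measurement. The same theorem proposes a characterization of saturability, but its necessity part does not hold in general; see Example \ref{ex:qutrit}. Exact characterizations are known in terms of commuting extensions of the SLDs \cite{SYH20}, the cone of separable operators \cite{HO23}, and simultaneous hollowization \cite{YIP26}. Each requires a search among objects whose size grows with the dimension of the system. Conlon, Suzuki, Lam and Assad \cite{CSLA24} removed this search for two parameters and a one-dimensional null space. Recently, Conlon et al.\ \cite{Conlon26} proved that the general problem is NP-hard, and they asked for classes of models in which it can be decided efficiently.

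This paper shows that, for every fixed $r_0$, the finite-dimensional states with an $r_0$-dimensional null space form such a class, with no restriction on the rank or the number of parameters. The sufficient conditions of \cite{Nurdin24} are extended to necessary and sufficient ones in which the unknown matrices have order at most $r_0+3r_0^3$ (Theorem \ref{thm:main}). The main step is to prove that a commuting extension, if one exists, needs at most $3r_0^3$ additional dimensions. By comparison, Carath\'eodory's theorem gives a bound that is quadratic in the dimension of the whole system. A lower bound quadratic in $r_0$ is also proved.

Several ideas from other areas are used. Petridis's proof of Pl\"unnecke's inequality \cite{Petridis12}, adapted to subspaces by Lecouvey \cite{Lecouvey14}, is the starting point for placing the outcomes that need to be reduced on an algebraic curve of low degree. On this curve a higher moment is minimized and double zeros are counted, in the spirit of the scalar quadrature rules of Riener and Schweighofer \cite{RS18}; see also \cite{DK21}. Tests for the separability of low-rank states \cite{HLVC00} are related to the decision problem. Beyond the smallest ranks they assume that the relevant product vectors are finite in number, and no such assumption is made here.

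Section \ref{sec:prelim} fixes the setting and Section \ref{sec:existing} recalls the earlier criteria. Section \ref{sec:main} contains the main theorem, its proof and an example, and Section \ref{sec:conclu} concludes. The main reduction lemma is proved in Appendix \ref{app:reduction}.

\medskip
\noindent\textbf{Notation.} The adjoint and the range of a matrix $X$ are $X^\dagger$ and $\ran X$. The orthogonal complement of a subspace $V$ inside $V'$ is $V'\ominus V$. For $\beta\in\R^p$ and matrices or numbers $N_1,\ldots,N_p$, put $\beta\cdot N=\sum_l\beta_lN_l$. For a matrix polynomial $M(z)$, the matrix polynomial $M(\bar z)^\dagger$ is written $M^*(z)$. The symbol $\mathrm{poly}$ stands for a fixed polynomial.

\section{Preliminaries}
\label{sec:prelim}

Let $\rho_\theta$ be a smooth family of density operators of constant rank $r_+$ on a Hilbert space $\mathcal H$ of dimension $n_s=r_++r_0$, with $\theta$ in an open subset of $\R^p$. A value of $\theta$ is fixed throughout and is usually omitted. Write $\mathcal H=\mathcal H_+\oplus\mathcal H_0$ for the decomposition into the support and the null space of $\rho$. The SLDs are the Hermitian solutions of $\partial_l\rho=(L_l\rho+\rho L_l)/2$, $l=1,\ldots,p$. This equation determines the blocks $A_l=L_{l,++}$ and $B_l=L_{l,0+}$ and leaves $L_{l,00}$ free. Put
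\[
K_0=\begin{bmatrix}I_{r_+}\\0\end{bmatrix},\qquad
K_l=L_lK_0=\begin{bmatrix}A_l\\B_l\end{bmatrix},\qquad
\kappa=\rank\,[\,B_1\ \cdots\ B_p\,]\le r_0 .
\]
Thus $\kappa$ counts the directions of the null space into which the support moves to first order, and $\sum_{a=0}^p\ran K_a$ has dimension $r_++\kappa$.

The quantum Fisher information matrix $F$ has entries $F_{lm}=\Re\tr(\rho L_lL_m)$. A measurement is a positive operator-valued measure (POVM), that is, a finite collection of operators $E\ge0$ with sum $I$. A POVM operator is \emph{regular} if $\tr(\rho E)>0$ and \emph{null} otherwise. The classical Fisher information matrix $F_{\rm c}$ has entries
\[
F_{{\rm c},lm}=\sum_{E\ \text{regular}}\frac{\tr(E\,\partial_l\rho)\tr(E\,\partial_m\rho)}{\tr(\rho E)} .
\]
For $\beta\in\R^p$, minimizing a quadratic in each term gives
\begin{equation}
\beta^\top(F-F_{\rm c})\beta=\sum_E\min_{\gamma\in\R}\tr\bigl(\rho\,(\beta\cdot L-\gamma I)E(\beta\cdot L-\gamma I)\bigr)\ge0. \label{eq:gap}
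\end{equation}
When $F>0$, this yields the QCRB $\Sigma\ge F^{-1}$ on the covariance of a locally unbiased estimator. Some such estimator based on the POVM attains the bound if and only if $F_{\rm c}=F$.

\section{Overview of existing results}
\label{sec:existing}

Two notions of saturation are in use. In \cite{SYH20,Conlon26} it means $F_{\rm c}=F$. In \cite{Yang19,Nurdin24,YIP26} a null operator is also credited with the limiting value of its Fisher information. By \cite[Theorems 1 and 2]{Yang19}, saturation in the second sense amounts to two requirements. For a regular $E$, each $EK_l$ must be a real multiple of $EK_0$. For a null $E$, the matrices $EK_1,\ldots,EK_p$ must be proportional over the reals, which is understood here to allow some of them to vanish. Both notions are covered by the next definition.

\begin{definition}\label{def:optimal}
A POVM is {\em optimal} if for each of its operators $E$ there are a non-zero vector $x=(x_0,\ldots,x_p)\in\R^{p+1}$ and a matrix $Z$ with
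\begin{equation}
EK_a=x_aZ,\qquad a=0,\ldots,p. \label{eq:optimal}
\end{equation}
It is {\em strictly optimal} if $x_0=1$ can be chosen for every $E$. The QCRB is {\em (strictly) saturable} if a (strictly) optimal POVM exists.
\end{definition}

By \eqref{eq:gap}, a POVM is strictly optimal if and only if $F_{\rm c}=F$. The earlier results closest to this paper are collected below for comparison. They are not used in the proofs.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[a)] {\rm\cite[Theorem 2 iii)]{Nurdin24}} Suppose that the $A_l$ commute and that there is an $r_0\times r_0$ unitary $W$ for which corresponding rows of $WB_1,\ldots,WB_p$ are proportional over the reals. Then a projective POVM is optimal.
\item[b)] {\rm\cite[Appendix B.1]{SYH20}} If $F>0$, the QCRB is strictly saturable if and only if the family $\rho_\theta\oplus0$ on some finite-dimensional enlargement of $\mathcal H$ has commuting SLDs at $\theta$.
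\item[c)] {\rm\cite[Theorem 4]{Conlon26}} Deciding strict saturability from rational matrices $\rho,\partial_1\rho,\ldots,\partial_p\rho$ is NP-hard under Turing reductions.
\end{enumerate}
\end{theorem}

The two hypotheses in a) are Conditions 1 and 4 of \cite{Nurdin24}.

\section{Main results and discussion}
\label{sec:main}

Let $s,s'\ge0$ be integers and let
\[
W=\begin{bmatrix}W_1\\W_2\end{bmatrix},\qquad W_1\in\C^{s\times r_0},\quad W_2\in\C^{s'\times r_0},\quad W^\dagger W=I_{r_0}.
\]
Consider the following conditions on this isometry.
\begin{enumerate}
\item[A)] There are Hermitian $s\times s$ matrices $T_1,\ldots,T_p$ such that the matrices
\[
N_l=\begin{bmatrix}A_l&B_l^\dagger W_1^\dagger\\W_1B_l&T_l\end{bmatrix},\qquad l=1,\ldots,p,
\]
commute.
\item[B)] For each $j=1,\ldots,s'$, the $j$-th rows of $W_2B_1,\ldots,W_2B_p$ are real multiples of one row vector.
\end{enumerate}
When they hold, let $J=I_{r_+}\oplus W$, let $\Pi_1,\ldots,\Pi_\chi$ be the joint eigenprojections of the $N_l$, and let $|j\rangle$ be the standard basis of $\C^{s'}$. Discarding zero operators, one obtains the POVM
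\begin{equation}
\bigl\{J^\dagger(\Pi_j\oplus0)J\bigr\}_{j=1}^{\chi}\ \cup\ \bigl\{J^\dagger(0\oplus|j\rangle\langle j|)J\bigr\}_{j=1}^{s'} . \label{eq:POVM}
\end{equation}
It is a projective measurement on a space of dimension $r_++s+s'$ containing $\mathcal H$.

The conditions will be related to optimal POVMs through a moment problem.

\begin{definition}
An {\em atom} is a pair $(x,\phi)$, where $x\in\R^{p+1}$ is non-zero and $\phi$ is a complex row vector of length $r_+$. It is {\em regular} if $x_0\ne0$. The {\em moment matrix} of a finite family of atoms $(x_i,\phi_i)$ is the block matrix $G$ with blocks
\[
G_{ab}=\sum_ix_{ia}x_{ib}\,\phi_i^\dagger\phi_i,\qquad a,b=0,\ldots,p.
\]
Families with the same moment matrix are {\em equivalent}. A family with $G_{ab}=K_a^\dagger K_b$ for all $a,b$ is a {\em representation}. A family is {\em regular} if all its atoms are. In that case its {\em rank} is $\rank G_{00}$ and its {\em defect} is $\rank G-\rank G_{00}$.
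\end{definition}

A regular atom will always be rescaled so that $x=(1,c)$ with $c\in\R^p$. A regular representation has rank $r_+$ and defect $\kappa$. The first lemma is the usual Naimark dilation argument, extended to null operators.

\begin{lemma}\label{lem:dictionary}
\begin{enumerate}
\item[a)] An optimal POVM with $M$ outcomes gives a representation with at most $M$ distinct vectors $x_i$. A strictly optimal POVM gives a regular representation.
\item[b)] Let $s_0\ge r_0$. If there is a representation with at most $r_++s_0$ atoms, then Conditions A and B hold for some $W$ with $s+s'=s_0$. If the representation is regular, one can take $s'=0$.
\item[c)] Under Conditions A and B the POVM \eqref{eq:POVM} is optimal. It is strictly optimal if $s'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Write each $E$ as a sum of terms $|\pi\rangle\langle\pi|$ with $\pi\in\ran E$. By \eqref{eq:optimal}, $\langle\pi|K_a=x_a\phi$ for a row $\phi$ independent of $a$. Since $K_a^\dagger K_b=\sum_EK_a^\dagger EK_b$, these atoms form a representation.

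b) Add regular atoms with $\phi=0$ until there are $n=r_++s_0\ge n_s$ atoms. Let $\hat K_a$ have rows $x_{ia}\phi_i$. As $\hat K_a^\dagger\hat K_b=K_a^\dagger K_b$, there is an isometry $J:\mathcal H\to\C^n$ with $JK_a=\hat K_a$ for all $a$. The columns of $\hat K_0$ are orthonormal and lie in the coordinate subspace of the regular atoms. Complete them to an orthonormal basis of that subspace, and keep the standard basis on the other $s'$ coordinates. In this basis $J=I_{r_+}\oplus W$.

On the regular coordinates, the commuting Hermitian operators $\diag(x_{il})_i$ send $\hat K_0$ to the regular part of $\hat K_l$. They therefore have the block form in Condition A. The rows of $W_2B_l$ are the rows $x_{il}\phi_i$ of the other atoms, which is Condition B.

c) If $N_l\Pi_j=c_l\Pi_j$, then $(\Pi_j\oplus0)JK_l=c_l(\Pi_j\oplus0)JK_0$. So \eqref{eq:optimal} holds with $x=(1,c)$ for the first group of operators. For the second group it holds with $x_0=0$, by Condition B.
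\end{proof}

The next lemma is the core of the paper. It is proved in Appendix \ref{app:reduction}.

\begin{lemma}\label{lem:reduction}
A regular family of rank $r_+$ and defect $\kappa$ is equivalent to a regular family with at most $r_++\kappa+3\kappa^3$ atoms.
\end{lemma}

The main result can now be stated.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:prelim}, the following statements hold.
\begin{enumerate}
\item[i)] The QCRB is saturable if and only if Conditions A and B hold for some isometry $W$ with
\[
s+s'=\max\{r_0,\ \kappa+3\kappa^3\}.
\]
It is strictly saturable if and only if this is possible with $s'=0$. The POVM \eqref{eq:POVM} is then optimal, respectively strictly optimal.
\item[ii)] Suppose that the entries of $\rho,\partial_1\rho,\ldots,\partial_p\rho$ have rational real and imaginary parts, with total bit length $\mathcal L$. Then saturability and strict saturability can each be decided exactly by a deterministic algorithm using $2^{\mathrm{poly}(\kappa)}\,\mathrm{poly}(\mathcal L)$ bit operations.
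\item[iii)] For every $\kappa\ge1$ there is a family with $p=2$, $r_0=\kappa$, $r_+=\kappa+1$ and $F>0$ whose QCRB at $\theta=0$ is strictly saturable, and for which every optimal POVM has at least $r_++\kappa(\kappa+1)/2$ outcomes. For this family, Conditions A and B force $s+s'\ge r_0+r_0(r_0-1)/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $s=0$, $s'=r_0$ turns Conditions A and B into the hypotheses of Theorem \ref{thm:known} a). The choice $s'=0$ with $s$ unrestricted is Theorem \ref{thm:known} b). The new content of i) is that the size does not depend on $r_+$ or $p$. By Theorem \ref{thm:known} c), the factor $2^{\mathrm{poly}(\kappa)}$ for strict saturability cannot be replaced by a polynomial unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part i).} Sufficiency is Lemma \ref{lem:dictionary} c). In the strict case, necessity follows by applying Lemma \ref{lem:dictionary} a), Lemma \ref{lem:reduction} and Lemma \ref{lem:dictionary} b) in turn.

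In the general case, consider for $\beta\in\R^p$ the substitution
\begin{equation}
K_0\mapsto K_0+\sum_l\beta_lK_l,\qquad x_0\mapsto x_0+\sum_l\beta_lx_l, \label{eq:tilt}
\end{equation}
which leaves $K_l$ and $x_l$ unchanged for $l\ge1$. It is a bijection between representations of the old and the new matrices $K_a$. Given a representation, choose $\beta$ so that all its atoms become regular. The kernel of the new $K_0$ is then $\bigcap_i\ker\phi_i$, which lies in the kernel of the old $K_0$ and is zero. The space $\sum_a\ran K_a$ is unchanged. Hence the new family has rank $r_+$ and defect $\kappa$. Apply Lemma \ref{lem:reduction} and undo the substitution. This gives a representation with at most $n=r_++\kappa+3\kappa^3$ atoms, and Lemma \ref{lem:dictionary} b) applies.

\emph{Part ii).} By rational linear algebra one computes in polynomial time a matrix $K_0$ whose columns are a basis of $\mathcal H_+$, and the matrices $K_l=L_lK_0$. The basis need not be orthonormal, since multiplying all $K_a$ on the right by an invertible matrix does not affect the existence of representations.

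It suffices to have a test for the existence of a \emph{regular} representation, for any rational matrices $K_a$ with $K_0$ injective and $\dim\sum_a\ran K_a=r_++\kappa$. This test decides strict saturability directly. For saturability, take $\beta=(\tau,\tau^2,\ldots,\tau^p)$ in \eqref{eq:tilt}. A given atom fails to become regular for at most $p$ values of $\tau$, and $n$ atoms suffice by part i). So the QCRB is saturable if and only if, for some $\tau\in\{0,1,\ldots,pn\}$, the new $K_0$ is injective and the test accepts.

To construct the test, put $U=\ran K_0$ and $V=(\sum_a\ran K_a)\ominus U$, so that $\dim V=\kappa$. Let $A_l:U\to U$ and $B_l:U\to V$ now denote the components of $K_lK_0^{-1}$. Reject unless every $K_a^\dagger K_b$ is Hermitian, as any representation requires. The $A_l$ are then Hermitian, and the upper left blocks of the commutators in Condition A vanish when $s'=0$. If $\kappa=0$, accept.

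Otherwise put $V'=V\oplus\C^{3\kappa^3}$ and $s=\dim V'$. Lemma \ref{lem:dictionary} uses only the matrices $K_a$, so it applies on $U\oplus V$. Together with Lemma \ref{lem:reduction}, it shows that a regular representation exists if and only if there are Hermitian operators $T_l$ on $V'$ such that, for all $l,m$,
\begin{align}
T_lB_m-T_mB_l&=B_mA_l-B_lA_m, \label{eq:linear}\\
[T_l,T_m]&=B_mB_l^\dagger-B_lB_m^\dagger. \label{eq:quadratic}
\end{align}
This system has $ps^2$ real unknowns. It remains to remove the factor $p$.

Equation \eqref{eq:linear} is a linear system for the restrictions $S_l=T_l|_V$. Let $\mathcal S$ be its set of solutions among all tuples of linear maps $V\to V'$, and reject if $\mathcal S$ is empty. The ranges of at most $\kappa$ of the $B_m$ span $V$, and by \eqref{eq:linear} the corresponding $S_m$ determine all the $S_l$. Thus $\mathcal S$ is an affine space of real dimension at most $2s\kappa^2$. Consequently
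\[
\mathcal N=\{\beta\in\R^p:\ \beta\cdot S=0\ \text{for all }S\in\mathcal S\}
\]
has codimension at most $2s\kappa(2s\kappa^2+1)$. Both $\mathcal S$ and $\mathcal N$ are computable in polynomial time.

If \eqref{eq:linear}--\eqref{eq:quadratic} has a solution, then it has one with $\beta\cdot T=0$ for all $\beta\in\mathcal N$. To see this, let $V''$ be the smallest subspace that contains $V$ and is invariant under the $T_l$. Redefining the $T_l$ to be zero on $V'\ominus V''$ preserves the equations. For $\beta\in\mathcal N$, the Hermitian operator $T'=\beta\cdot T$ vanishes on $V$, so its range is orthogonal to $V$. If $T'v=0$, then $T'T_lv=[T',T_l]v$ lies in $V$ by \eqref{eq:quadratic}, and is therefore zero. Hence $\ker T'$ is invariant and contains $V$. It contains $V''$, and $T'=0$.

Imposing these linear relations leaves $v\le\mathrm{poly}(\kappa)$ real unknowns. Work in rational bases, with adjoints expressed through the Gram matrices. The sum of the squared moduli of the entries of the equations is then a rational polynomial of degree at most four, computable in polynomial time. For such a polynomial in $v$ variables, the existence of a real zero can be decided in time $2^{O(v)}$ times a polynomial in the bit length \cite[Theorem 1.1]{Renegar92}.

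\emph{Part iii).} Index coordinates by the pairs $1\le j<k\le\kappa+2$, and put $N_1=\diag(j+k)$ and $N_2=\diag(jk)$. Let $U$ be the space of vectors $(u_j-u_k)_{j<k}$ with $u\in\C^{\kappa+2}$. It has dimension $\kappa+1$. The vectors $v_j\in U$ obtained from the standard basis of $\C^{\kappa+2}$ span $U$ and satisfy
\begin{equation}
\sum_jv_j=0,\qquad\langle v_j|v_k\rangle=-1\quad(j\ne k),\qquad(j^2I-jN_1+N_2)v_j=0. \label{eq:star}
\end{equation}
Put $\mathcal H=U+N_1U$, which contains $N_2U$ by \eqref{eq:star}. Suppose that $N_1$ maps $(u_j-u_k)_{j<k}$ into $U$. Summing around a triangle gives $u_j(k-l)+u_k(l-j)+u_l(j-k)=0$, so $u_j$ is an affine function of $j$. Conversely, $u_j=j$ has this property. Thus $\dim\mathcal H=2\kappa+1$.

Let $L_l$ be the compression of $N_l$ to $\mathcal H$, let $P$ project onto $U$, and let $\rho_\theta$ be $e^{\theta\cdot L/2}Pe^{\theta\cdot L/2}$ divided by its trace. At $\theta=0$ the SLDs are $L_l-\gamma_lI$ with $\gamma_l$ real. Since the points $(j+k,jk)$ are not collinear and no coordinate vanishes on all of $U$, we have $F>0$. The shifts $\gamma_l$ only change each $x_l$ by a multiple of $x_0$, so they can be ignored. The coordinate functionals on $U$, with $x=(1,j+k,jk)$, form a regular representation. Hence the QCRB is strictly saturable.

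Now take any representation, and regard each $\phi_i$ as a functional on $U$. Taking the squared norm of the last identity in \eqref{eq:star} shows that
\[
(j^2x_{i0}-jx_{i1}+x_{i2})\,\phi_i(v_j)=0\qquad\text{for all }i,j.
\]
If $\phi_i\ne0$, at least two of the numbers $\phi_i(v_j)$ are non-zero, because they sum to zero. The first factor vanishes for at most two values of $j$. So exactly two are non-zero, say those with indices $j$ and $k$, and $x_i$ is proportional to $(1,j+k,jk)$. Every pair must occur, since $\sum_ix_{i0}^2\overline{\phi_i(v_j)}\phi_i(v_k)=-1$. By Lemma \ref{lem:dictionary} a), an optimal POVM has at least $\binom{\kappa+2}{2}=r_++\kappa(\kappa+1)/2$ outcomes. The last assertion follows because \eqref{eq:POVM} has at most $r_++s+s'$ outcomes.
\end{proof}

The theorem also limits the resources that an optimal measurement needs.

\begin{corollary}
Suppose that the QCRB is saturable. Then some optimal POVM has at most $r_++\kappa+3\kappa^3$ outcomes. If $r_0\ge\kappa+3\kappa^3$, some projective POVM on $\mathcal H$ itself is optimal. Both statements also hold in the strict sense.
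\end{corollary}

\begin{proof}
For the first statement, apply part i) on the subspace $\sum_a\ran K_a$, and add the projection onto its complement to one of the POVM operators. For the second, $s+s'=r_0$ makes $J$ unitary.
\end{proof}

Parts i) and ii) of \cite[Theorem 2]{Nurdin24}, also in its corrected form, assert that saturability forces the $A_l$ to commute. Condition A does not force this, and the assertion already fails for the data of \cite[Example B]{CSLA24}. In the following example it fails at every parameter value.

\begin{example}\label{ex:qutrit}
On $\C^3$, let $P$ project onto the orthogonal complement of $(1,1,1)^\top$, and let $D_\theta=\diag(e^{\theta_1/2},e^{\theta_2/2},1)$. Let $\rho_\theta$ be $D_\theta PD_\theta$ divided by its trace. Up to multiples of the identity, $|1\rangle\langle1|$ and $|2\rangle\langle2|$ are SLDs. Measurement in the standard basis is therefore strictly optimal for all $\theta$.

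The null vector of $\rho_\theta$ has three non-zero entries. Hence the projections of $|1\rangle$ and $|2\rangle$ onto the support are neither orthogonal nor parallel, and $[A_1,A_2]\ne0$. Conditions A and B hold here with $s=1$ and $s'=0$.
\end{example}

\section{Conclusion}
\label{sec:conclu}

For finite-dimensional families of constant rank, single-copy saturability of the QCRB at a point has been characterized by conditions whose unknown matrices have an order bounded in terms of the nullity alone. The conditions produce an optimal measurement. For rational data they give an exact test that runs in polynomial time when the nullity, or just $\kappa$, is bounded.

Two questions remain. The worst-case number of additional dimensions has been placed between orders $\kappa^2$ and $\kappa^3$, and the correct order is not determined here. Also, the test calls a general decision procedure for real polynomial equations, and no attempt has been made to make its dependence on $\kappa$ practical.

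\appendix

\section{Proof of Lemma \ref{lem:reduction}}
\label{app:reduction}

All families in this appendix are regular, and atoms are written $(c,\phi)$ with $c\in\R^p$. To a family of $n$ atoms attach the matrices $N_l=\diag(c_{il})_i$ on $\C^n$, the matrix $\hat K_0$ with rows $\phi_i$, and the subspace $U=\ran\hat K_0$. For a subspace $X\subseteq\C^n$ put
\[
\Delta X=X+\sum_lN_lX,\qquad\df X=\dim\Delta X-\dim X .
\]
The rank of the family is $\dim U$ and its defect is $\df U$. Three facts will be used repeatedly.
\begin{enumerate}
\item[F1)] Any orthonormal basis of joint eigenvectors $\xi$ of the $N_l$, with joint eigenvalues $c$, gives an equivalent family with atoms $(c,\langle\xi|\hat K_0)$.
\item[F2)] Passing to a subfamily does not increase the defect, since coordinate projections commute with the $N_l$.
\item[F3)] For $\beta$ outside finitely many hyperplanes, every $N_l$ is a polynomial in $\beta\cdot N$. Call such a $\beta$ \emph{separating}. A subspace invariant under $\beta\cdot N$ is then invariant under all $N_l$, and so is its orthogonal complement.
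\end{enumerate}

The first auxiliary lemma deals with families of small rank.

\begin{lemma}\label{lem:small}
Let $\kappa\ge1$. A family of rank at most $m$ and defect at most $\kappa$ is equivalent to one with at most $2m\kappa+\kappa^2$ atoms.
\end{lemma}

\begin{proof}
Let $N'=\beta\cdot N$ with $\beta$ separating, and let $\mathcal T$ be the largest $N'$-invariant subspace of $U$. In F1 use a basis adapted to $\mathcal T\oplus\mathcal T^\perp$, and keep the atoms from $\mathcal T$. Put $U'=U\ominus\mathcal T$ and $r'=\dim U'$, so that $\dim\Delta U'\le r'+\kappa$. Let $\pi_i$ be the projections onto $\Delta U'$ of the basis vectors in $\mathcal T^\perp$. The moment matrix of each corresponding atom is a fixed linear function of $|\pi_i\rangle\langle\pi_i|$.

Let $Z$ be Hermitian and supported on $U'$. The skew-Hermitian operator $[N',Z]$ is supported on $\Delta U'$ and has zero expectation in every eigenvector of $N'$. Hence $\langle\pi_i|[N',Z]|\pi_i\rangle=0$. If $[N',Z]=0$, then $\ran Z$ is an invariant subspace of $U'$, so $Z=0$. The operators $|\pi_i\rangle\langle\pi_i|$ therefore span a real space of dimension at most $(r'+\kappa)^2-r'^2$. By Carath\'eodory's theorem for cones, that many of these atoms suffice after rescaling. The total is at most $\dim\mathcal T+2r'\kappa+\kappa^2\le2m\kappa+\kappa^2$.
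\end{proof}

The next lemma adapts the argument of \cite{Petridis12,Lecouvey14}. For a subspace $X$, write $X_t=\Delta^tX$ and $k_t=\dim X_t-\dim X_{t-1}$ for $t\ge1$, with $X_0=X$.

\begin{lemma}\label{lem:growth}
If $\df U=\kappa$, there is a subspace $X\subseteq U$ such that $\kappa\ge k_1\ge k_2\ge\cdots$ and $\dim U/X\le\sum_{j=k_1+1}^{\kappa}j$.
\end{lemma}

\begin{proof}
Start from $X=U$. As long as some $X'\subseteq X$ has $\dim X/X'\le\df X$ and $\df X'<\df X$, replace $X$ by $X'$. The process ends at a subspace of the stated codimension, for which
\begin{equation}
\dim\Delta X/\Delta X'\le\dim X/X'\quad\text{whenever }X'\subseteq X,\ \dim X/X'\le k_1. \label{eq:minimal}
\end{equation}
Suppose that $k_t\le k_1$. List the monomials of degree $t$ in the $N_l$ as $M_1,M_2,\ldots$, and put
\[
V_0=X_{t-1},\qquad V_j=V_{j-1}+M_jX,\qquad X'_j=\{u\in X:M_ju\in V_{j-1}\}.
\]
Then $\dim X/X_j'=\dim V_j/V_{j-1}\le k_t\le k_1$. By commutativity, $\Delta V_j=\Delta V_{j-1}+M_j\Delta X$ and $M_j\Delta X_j'\subseteq\Delta V_{j-1}$. So \eqref{eq:minimal} gives
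\[
\dim\Delta V_j/\Delta V_{j-1}\le\dim\Delta X/\Delta X'_j\le\dim V_j/V_{j-1}.
\]
Summing over $j$ yields $k_{t+1}\le k_t$, and the claim follows by induction.
\end{proof}

The last auxiliary lemma is a module version of a special case of Green's hyperplane restriction theorem \cite{Green89}. A direct proof is short.

\begin{lemma}\label{lem:onto}
If $t\ge1$ and $k_t\le t$, then for $\beta$ in a dense open subset of $\R^p$ one has $X_j=X_{j-1}+(\beta\cdot N)X_{j-1}$ for all $j\ge t$.
\end{lemma}

\begin{proof}
It is enough to treat $j=t$ and then apply $\Delta$. Put $\mathcal M_0=X$ and $\mathcal M_j=X_j/X_{j-1}$. Real combinations of the $N_l$ induce commuting maps $\mathcal M_{j-1}\to\mathcal M_j$. Let $\ell=\beta\cdot N$ have maximal rank as a map $\mathcal M_{t-1}\to\mathcal M_t$; this holds on a dense open set of $\beta$. Suppose that $\eta_0\ell=0$ for a non-zero functional $\eta_0$ on $\mathcal M_t$.

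The $t$-th powers of real linear forms span the forms of degree $t$. Hence some real combination $\ell'$ has $\eta_0(\ell')^t\ne0$. The rank of $\ell+\epsilon\ell'$ is constant for small real $\epsilon$, so $\eta_0$ extends to an analytic family $\sum_j\eta_j\epsilon^j$ that annihilates its range. Thus $\eta_j\ell=-\eta_{j-1}\ell'$ for $j\ge1$. For $j\le t$ it follows that, on $\mathcal M_{t-j}$,
\[
\eta_j\ell^j=(-1)^j\eta_0(\ell')^j\ne0,\qquad\eta_i\ell^j=0\quad(i<j).
\]
So $\eta_0,\ldots,\eta_t$ are linearly independent, contrary to $k_t\le t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Since $\hat K_0$ is injective, the rows $\phi$ can be regarded as functionals on $U$. If $\kappa=0$, then $U$ is invariant and F1 gives the result. Assume $\kappa\ge1$.

\emph{Step 1: splitting the family.} Take $X$ from Lemma \ref{lem:growth}, and put $k=k_1$ and $m=\dim U/X$. Let $t\ge k$ be the least integer for which, with $\sigma=k_{t+1}$,
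\begin{equation}
k_{t+1}=\cdots=k_{t+\sigma+1}=\sigma. \label{eq:window}
\end{equation}
It exists because $k_j=0$ for large $j$. By minimality, $k_{k+1},\ldots,k_t$ all exceed $\sigma$, and a value $j$ occurs among them at most $j$ times. Hence
\begin{equation}
\dim X_t\le r_++k^2+\sum_{j=\sigma+1}^kj^2\le r_++k^2+k^3-\sigma^3. \label{eq:Xt}
\end{equation}
Steps 2 to 6 will complete the proof of the following claim: \emph{there is an equivalent family in which the number of atoms with $\phi|_X\ne0$ is at most}
\begin{equation}
\dim X_t+\sigma^3+\tfrac32\sigma(m+1). \label{eq:claim}
\end{equation}
If $\sigma=0$, then $X_t$ is invariant and the claim follows from F1. So let $\sigma\ge1$.

Choose a non-zero separating $\beta$ for which Lemma \ref{lem:onto} holds at the index $t+1$. An invertible real linear change of the coordinates $c$ preserves equivalence and $\Delta$, so we may assume that $\beta\cdot N=N_1$. Let $\mathcal T$ be the largest $N_1$-invariant subspace of $X_t$, and put $Y_j=X_{t+j}\ominus\mathcal T$ and $\mathcal Y=\bigcup_{j\ge0}Y_j$. Then
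\[
Y_{j+1}=\Delta Y_j=Y_j+N_1Y_j,
\]
and $Y_0$ contains no eigenvector of $N_1$. Apply F1 with a basis adapted to $\mathcal T$, $\mathcal Y$ and the complement of their sum. The atoms from the complement vanish on $X$. The $\dim\mathcal T$ atoms from $\mathcal T$ are kept. Only the atoms from $\mathcal Y$ will be replaced.

\emph{Step 2: commuting matrix polynomials.} The pencil $N_1-zI:Y_0\to Y_1$ is injective for every $z\in\C$. Its leading coefficient is injective, and the ranges of its two coefficients span $Y_1$. By the Kronecker normal form \cite[Chapter XII]{Gantmacher59}, there are vectors $g_1,\ldots,g_\sigma$ and integers $\delta_a\ge0$ such that the vectors $N_1^jg_a$ with $0\le j\le\delta_a$ form a basis of $Y_0$. In particular,
\begin{equation}
\dim\mathcal T+\sum_a\delta_a=\dim X_t-\sigma. \label{eq:delta}
\end{equation}
Define $\Psi:\C[z]^\sigma\to\mathcal Y$ by $\Psi f=\sum_af_a(N_1)g_a$. It maps
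\[
\mathcal P_j=\{f:\deg f_a\le\delta_a+j\ \text{for all }a\}
\]
onto $Y_j$. By \eqref{eq:window} and a count of dimensions, it is injective on $\mathcal P_{\sigma+1}\supseteq\mathcal P_2$.

Let $\Phi_l(z)$ be the $\sigma\times\sigma$ matrix whose $a$-th column is the preimage of $N_lg_a$ in $\mathcal P_1$. Then $\Psi\Phi_l=N_l\Psi$ and $\Phi_1=zI$. Write $e_a$ for the standard basis of $\C^\sigma$. If $z^{j-1}\Phi_le_a\in\mathcal P_1$ and $j\le\delta_a$, then $z^j\Phi_le_a$ lies in $\mathcal P_2$ and has image $N_lN_1^jg_a\in Y_1$, so it lies in $\mathcal P_1$. By induction, the $(b,a)$ entry of $\Phi_l$ has degree at most $\delta_b-\delta_a+1$. Therefore $\Phi_l\mathcal P_j\subseteq\mathcal P_{j+1}$, and with $D(z)=\diag(z^{\delta_a})$,
\begin{equation}
D(z)^{-1}\Phi_l(z)D(z)=O(|z|)\qquad(|z|\to\infty). \label{eq:Phi-growth}
\end{equation}
In particular, the eigenvalues of any linear combination of the $\Phi_l(z)$ are $O(|z|)$.

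A polynomial in non-commuting variables of degree at most $\sigma+1$, evaluated at the $\Phi_l$, maps each $e_a$ into $\mathcal P_{\sigma+1}$. Hence \emph{every polynomial relation of degree at most $\sigma+1$ among the $N_l|_{\mathcal Y}$ holds for the $\Phi_l$}. In particular, the $\Phi_l$ commute. Conversely, since $\Psi$ is onto, every relation among the $\Phi_l$ holds for the $N_l|_{\mathcal Y}$.

\emph{Step 3: the spectral curve.} For any $\beta\in\R^p$, let $f_\beta(z,y)$ be the minimal polynomial of $\beta\cdot\Phi$ over $\C(z)$, monic in $y$. By Gauss's lemma it divides the characteristic polynomial in $\C[z,y]$. Its roots are $O(|z|)$, so its total degree equals its degree in $y$, which is at most $\sigma$. By Step 2, $f_\beta$ vanishes at the real points $(c_1,\beta\cdot c)$ given by the atoms from $\mathcal Y$, and it divides every polynomial of degree at most $\sigma$ that vanishes there.

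The polynomial with conjugated coefficients vanishes at these points too, so $f_\beta$ is real. If $g\bar g$ divided $f_\beta$ for a non-constant $g$, then $f_\beta/g$ would also vanish there, which is impossible. So the monic irreducible factors of $f_\beta$ over $\C$ are real and distinct. It follows that $\beta\cdot\Phi$ has a real characteristic polynomial and is diagonalizable over the algebraic closure of $\C(z)$.

The $\Phi_l$ are thus simultaneously diagonalizable over that field. Fix a real $\beta$ that separates their joint eigenvalues, and put $\Xi=\beta\cdot\Phi$ and $d=\deg f_\beta\le\sigma$. Each $\Phi_l$ is a polynomial in $\Xi$ over $\C(z)$. Call $z\in\C$ \emph{good} if $f_\beta(z,\cdot)$ has $d$ distinct roots $y_1,\ldots,y_d$. The discriminant is a non-zero polynomial of degree at most $d(d-1)$, so at most $d(d-1)$ points are not good.

Near a good point, $\Xi(z)$ is diagonalizable with analytic spectral projections $P_1(z),\ldots,P_d(z)$. Moreover $P_i\Phi_l=c_l^{(i)}P_i$, where $c_l^{(i)}=\tr(P_i\Phi_l)/\tr P_i$ is analytic. This identity holds away from finitely many points, and hence at all good points by continuity. So the joint eigenvalues of the $\Phi_l(z)$ are $c^{(1)}(z),\ldots,c^{(d)}(z)$, and the joint left eigenspaces $\mathcal W_i(z)$ are the row spaces of the $P_i(z)$.

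For real good $z$, define $\bar\imath$ by $y_{\bar\imath}=\overline{y_i}$. This involution is locally constant, and $\dim\mathcal W_{\bar\imath}=\dim\mathcal W_i$ because the characteristic polynomial is real. For every real $\beta'$, the number $\beta'\cdot\overline{c^{(i)}}$ is an eigenvalue of $\beta'\cdot\Phi(z)$, and so equals some $\beta'\cdot c^{(j)}$. Since $\R^p$ is not a finite union of proper subspaces, one $j$ serves for all $\beta'$. Thus $\overline{c^{(i)}}=c^{(\bar\imath)}$. In particular, a joint eigenvalue that is real at a real good point stays real at nearby real points.

\emph{Step 4: a convex problem on the curve.} Choose a complement of $X$ in $U$ and identify it with $\C^m$. For $u\in X$, let $f^u\in\mathcal P_0$ be the preimage of the projection of $u$ onto $Y_0$. Define
\[
\Lambda(z):U\to\C^{\sigma+m},\qquad\Lambda(z)(u+u')=\begin{bmatrix}f^u(z)\\u'\end{bmatrix}\qquad(u\in X,\ u'\in\C^m).
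\]
With $\hat D=D\oplus I_m$ we have $\hat D^{-1}\Lambda=O(1)$ at infinity.

Let $\xi\in\mathcal Y$ be a joint eigenvector with eigenvalue $c$. The row $w=(\langle\xi|g_a\rangle)_a$ satisfies $\langle\xi|\Psi f\rangle=wf(c_1)$. So $w\ne0$ and $w\Phi_l(c_1)=c_lw$. The atom of $\xi$ is $(c,\omega\Lambda(c_1))$, where $\omega=(w,w')$ and $w'$ is the restriction of $\langle\xi|$ to $\C^m$.

Choose $R>0$ with $|c_1|\le R$ for all these atoms. Let $\mathcal Z$ be the compact set of pairs $(c,\omega)$ with the following properties:
\begin{itemize}
\item $c\in\R^p$ is a joint eigenvalue of the $\Phi_l(c_1)$, and $|c_1|\le R$;
\item $\omega=(w,w')$ is a unit row vector with $w\Phi_l(c_1)=c_lw$ for all $l$, where $w=0$ is allowed.
\end{itemize}
Let $\mu(c,\omega)$ be the moment matrix of the atom $(c,\omega\Lambda(c_1))$, and let $\mathcal C$ be the convex hull of $\mu(\mathcal Z)$. The moment matrix of the atoms from $\mathcal Y$ is a positive multiple of a point of $\mathcal C$. Atoms with $w=0$ vanish on $X$. By \eqref{eq:delta} and $d\le\sigma$, the claim \eqref{eq:claim} follows once each $G\in\mathcal C$ is shown to be a convex combination of points $\mu(c,\omega)$ of which at most
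\begin{equation}
\nu=\sum_a\delta_a+\sigma d^2+\tfrac52\sigma+\tfrac32dm \label{eq:nu}
\end{equation}
have $w\ne0$. The set of $G$ with this property is closed, because $\mathcal Z$ and the convex hull of $\mu(\mathcal Z\cap\{w=0\})$ are compact. We may therefore assume that $G$ is in the relative interior of $\mathcal C$.

A cost function is chosen next. For real good $z$, let $V_i(z)$ be a matrix whose rows are a basis of $\mathcal W_i(z)\oplus\C^m$. Take good points $z_j\to+\infty$, with bases such that $V_i(z_j)\hat D(z_j)$ has orthonormal rows. After passing to a subsequence, the involution and the dimensions are constant, and these matrices converge to limits $V_i^\infty$. Each $\det\bigl(V_i^\infty H(V_{\bar\imath}^\infty)^\dagger\bigr)$ is a non-zero polynomial in the entries of a complex matrix $H$. A non-zero complex polynomial cannot vanish on all Hermitian matrices, so we can fix a Hermitian $H$ for which all these determinants are non-zero. The cost is
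\[
q(c,\omega)=c_1^3\,\omega\hat D(c_1)H\hat D(c_1)\omega^\dagger .
\]

Among the convex combinations that give $G$, choose one of least average cost, with all weights positive. It exists because the convex hull of $(\mu,q)(\mathcal Z)$ is compact. The least cost is a convex function on $\mathcal C$, so it has a supporting affine function $\alpha$ at $G$. Then $q-\alpha\circ\mu\ge0$ on $\mathcal Z$, with equality at every point of the chosen combination. Explicitly, $q-\alpha\circ\mu=\omega Q(c)\omega^\dagger$, where
\[
Q(c)=c_1^3\hat D(c_1)H\hat D(c_1)-\lambda I-\Lambda(c_1)S(c)\Lambda^*(c_1),
\]
$\lambda$ is real, and $S$ is a polynomial of degree at most two with Hermitian coefficients. This formula defines $Q$ for complex $c$ as well, and
\begin{equation}
\hat D(z)^{-1}Q(c^{(i)}(z))\hat D(z)^{-1}=z^3H+O(|z|^2). \label{eq:Q-growth}
\end{equation}

\emph{Step 5: a determinant.} Let $\iota_i:\C^m\to\C^{dm}$ be the inclusion of the $i$-th block. For good $z$ put
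\[
\Gamma_i=\Bigl(\prod_{j\ne i}(\Xi(z)-y_jI)\Bigr)\oplus\iota_i,\qquad
\Gamma_i'=\Bigl(\prod_{j\ne i}(\Xi^*(z)-y_jI)\Bigr)\oplus\iota_i^\top,
\]
and define the determinant of order $\sigma+dm$
\[
h(z)=\det\sum_{i=1}^d\Gamma_i\,Q(c^{(i)}(z))\,\Gamma_i' .
\]
Relabelling the roots permutes block rows and block columns in the same way, so $h$ is single-valued and analytic on the good set. It is bounded near the other points, and hence entire. By \eqref{eq:Phi-growth}, the two products above have the forms $D\,O(|z|^{d-1})D^{-1}$ and $D^{-1}O(|z|^{d-1})D$. With \eqref{eq:Q-growth}, the matrix in the determinant is
\[
(z^{d-1}D\oplus I_{dm})\,O(|z|^3)\,(z^{d-1}D\oplus I_{dm}).
\]
Therefore $h$ is a polynomial, and
\begin{equation}
\deg h\le2\sum_a\delta_a+2\sigma(d-1)+3(\sigma+dm). \label{eq:degree}
\end{equation}

Now let $z$ be real and good. The product in $\Gamma_i$ is a non-zero multiple of $P_i$, and the product in $\Gamma_i'$ is a non-zero multiple of $P_{\bar\imath}^\dagger$. So $\Gamma_i=C_iV_i$ and $(\Gamma'_i)^\dagger=C_i'V_{\bar\imath}$ for some matrices $C_i,C_i'$ of full column rank. The ranges of the $\Gamma_i$ form a direct sum decomposition of $\C^{\sigma+dm}$, and so do those of the $(\Gamma_i')^\dagger$. Thus $C=[C_1\cdots C_d]$ and $C'=[C'_1\cdots C'_d]$ are invertible, and
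\begin{equation}
h(z)=\det C\ \overline{\det C'}\ \prod_{i=1}^d\det\bigl(V_i\,Q(c^{(i)})\,V_{\bar\imath}^\dagger\bigr). \label{eq:factor}
\end{equation}
At $z=z_j$, the $i$-th matrix in the product, divided by $z_j^3$, tends to the invertible matrix $V_i^\infty H(V_{\bar\imath}^\infty)^\dagger$. Hence $h$ is not identically zero.

\emph{Step 6: counting zeros.} Let $z_0\in(-R,R)$ be good, and choose the $V_i(z)$ analytic for real $z$ near $z_0$. If $c^{(i)}(z_0)$ is real, then $\bar\imath=i$ nearby, and $V_iQ(c^{(i)})V_i^\dagger$ is positive semidefinite on both sides of $z_0$ by Step 4. Let $n_i$ be its nullity at $z_0$. After a constant change of basis, $n_i$ of its diagonal entries vanish at $z_0$. Being non-negative, they are $O((z-z_0)^2)$. By Hadamard's inequality and \eqref{eq:factor}, $h$ has a zero of order at least $2\sum_in_i$ at $z_0$, the sum being over the real joint eigenvalues. The vectors $\omega$ that occur at $c^{(i)}(z_0)$ in the chosen combination are null vectors of this form, so they span a space of dimension at most $n_i$.

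For each $c$ in the combination, stack its vectors $\omega$, multiplied by the square roots of their weights, as the rows of a matrix. Multiply this matrix on the left by a unitary so that the non-zero $w$-parts of the rows become linearly independent. Normalizing the non-zero rows gives new points of $\mathcal Z$ with the same total weight and the same moment matrix.

After this is done for every $c$, the good points of $(-R,R)$ carry at most $\frac12\deg h$ terms with $w\ne0$ in total. There are at most $d(d-1)+2$ other values of $c_1$. Each carries at most $\sigma$ such terms, because joint eigenspaces for different eigenvalues are independent. By \eqref{eq:degree},
\[
\tfrac12\deg h+\sigma\bigl(d(d-1)+2\bigr)\le\nu .
\]
This proves the bound \eqref{eq:nu}, and with it the claim \eqref{eq:claim}.

\emph{Step 7: the total.} In the family given by the claim, the atoms that vanish on $X$ form a subfamily of rank at most $m$. Its defect is at most $\kappa$ by F2. Reduce it by Lemma \ref{lem:small}. By \eqref{eq:Xt}, \eqref{eq:claim} and $\sigma\le k$, the number of atoms is then at most
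\[
r_++k^3+k^2+\tfrac32k(m+1)+2m\kappa+\kappa^2 .
\]
Lemma \ref{lem:growth} gives $2m\le\kappa(\kappa+1)-k(k+1)$, so $2m\kappa\le\kappa^3+\kappa^2-k^3-k^2$. It also gives $km\le k(\kappa-k)\kappa\le\kappa^3/4$. The number of atoms is therefore at most
\[
r_++\tfrac{11}{8}\kappa^3+2\kappa^2+\tfrac32\kappa .
\]
For $\kappa\ge2$ this is at most $r_++\kappa+3\kappa^3$. For $\kappa=1$ its integer part is $r_++4$, which is the required bound.
\end{proof}

\end{document}
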